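\documentclass[10pt,journal,letterpaper,compsoc]{IEEEtran}
\usepackage{amssymb,amsmath,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Investment and Pricing with Spectrum Uncertainty:
A Short Proof by Marginal Revenue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEcompsoctitleabstractindextext{%
\begin{abstract}
This paper gives a short proof of the equilibrium theorem of Duan, Huang,
and Shou for a cognitive operator who senses spectrum with a random yield,
leases more spectrum, and sells the total to secondary users. Sensing and
leasing have positive linear costs, and the users have either the Shannon
rate or its high SNR approximation. We bound the operator's profit by the
integral of marginal revenue minus marginal cost, and the equilibrium is
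read off from the point where the integrand changes sign. One argument
covers both rates and every distribution of the yield on $[0,1]$. It proves
the threshold structures of sensing, leasing, and pricing, the independence
of the price from the users' wireless characteristics, and the equality of
the users' SNRs. It also supplies a step omitted from the original general
proof: the sensing cost threshold is the leasing cost times the mean yield.
The original closed-form solution for high SNR and uniform yield follows by
evaluating the general formulas.
\end{abstract}
\begin{IEEEkeywords}
Cognitive radio, spectrum sensing, spectrum leasing, Stackelberg game,
random yield, marginal revenue.
\end{IEEEkeywords}}

\maketitle
\IEEEdisplaynotcompsoctitleabstractindextext

\section{Introduction}
\IEEEPARstart{A}{wireless} operator without a spectrum license has two ways
to obtain bandwidth. It can search a licensed band for idle channels, which
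is cheap but has an uncertain outcome. It can also lease from the license
holder, which is reliable but costs more. Duan, Huang, and Shou \cite{DHS}
modeled this choice as a four-stage game in which the operator senses,
leases, and sets a price, and the users then buy.

Their main result has two parts. Theorems 1--3 of \cite{DHS} compute the
equilibrium for high signal-to-noise ratio (SNR) and a uniformly distributed
sensing yield. Theorem 4 of \cite{DHS} states that five structural
properties of that equilibrium persist for general SNR and a general yield
distribution.

The first part is proved there through three intersection cases for the
price, two subproblems and three cases for leasing, and three separately
integrated profit functions for sensing. The second part needs another
round of case analysis. In that round, the uniqueness of the leasing
threshold is read from a plot, and the details for the sensing threshold are
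omitted \cite[Appendix C]{DHS}.

In this paper, we prove both parts with one elementary fact. If $h$ is
positive before some point and negative after it, then $\int_0^x h$ is
largest when $x$ is that point. The results are as follows. They assume the
model of Section~\ref{sec:model}, with positive linear costs and either of
the two rate functions.

\begin{itemize}
\item \emph{One inequality for leasing and pricing}: We describe each
decision by the amount of bandwidth that it sells. A single integral bound
gives the optimal lease, the optimal price, their uniqueness, and the
resulting profit (Theorem~\ref{thm:lease}).

\item \emph{An explicit sensing threshold}: That profit is already an
integral over the sensed bandwidth, so the same fact solves the sensing
stage (Theorem~\ref{thm:sense}). For every yield distribution, sensing
strictly raises the expected profit exactly when its unit cost is below the
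leasing cost times the mean yield.

\item \emph{The original theorem in full}: The five properties follow by
inspection (Theorem~\ref{thm:main}). One integration by parts gives the
sensing equation for high SNR and uniform yield. No result of \cite{DHS} is
used.
\end{itemize}

Section~\ref{sec:model} states the model, and Section~\ref{sec:induction}
solves the game. Section~\ref{sec:summary} deduces the main theorem and the
closed forms. Section~\ref{sec:impact} recovers the comparison with an
operator who cannot sense, and Section~\ref{sec:conclusion} concludes. The
appendix treats ties in the sensing decision and is not needed for the main
theorem.

\subsection{Related Work}
The model, the five properties, and the normalization by the users'
aggregate characteristics are due to \cite{DHS}. Later papers changed the
model. \cite{DHS2} studied competing operators who lease spectrum.
\cite{LHL} designed online policies for a dynamic network. \cite{YCH}
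considered risk preferences with a fixed price and demand. We know of no
later proof of Theorem 4 of \cite{DHS}.

The closest problems are in operations management. \cite{VMD} studied
pricing after uncertainty is resolved, including the option of leaving
stock unsold. \cite{Kazaz} considered a random harvest followed by a second
chance to buy, and \cite{KW} studied the choice of selling price in such a
setting. \cite{DXY} and \cite{XCZZ} analyzed responsive pricing under random
yield, the latter together with an emergency supply. Threshold policies and
marginal conditions of the kind obtained below are familiar in that
literature, and we do not claim them as new ideas.

The textbook route to such results is concave stochastic programming. One
solves the second stage, shows that its value is concave, finds the
derivative of that value, and differentiates under the expectation. Here
that route needs an additional truncation step, because the revenue under
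the Shannon rate is not concave in the amount sold. Our argument needs
neither the truncation nor any concavity or differentiation of a value
function. Its device, writing revenue as the area under the marginal
revenue curve and maximizing unit by unit, is classical in monopoly and
auction theory; see \cite{BR}. Our contribution is the short and complete
proof that it gives for this game.

\section{Network Model}\label{sec:model}

\subsection{Notations and Assumptions}
There are one operator and finitely many users. User $i$ has a wireless
characteristic $g_i>0$, equal to its transmission power times its channel
gain divided by the noise density. Let $G=\sum_i g_i$. With bandwidth $w>0$,
the user has SNR $g_i/w$ and rate
\[
r_i(w)=w\ln(\eps+g_i/w),
\]
and $r_i(0)=0$. The choice $\eps=1$ is the Shannon rate (general SNR), and
$\eps=0$ is the high SNR approximation. We treat the two together.

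\begin{itemize}
\item \emph{Costs}: Sensing and leasing cost $C_s>0$ and $C_l>0$ per unit
of bandwidth.
\item \emph{Yield}: A random fraction $\alpha\in[0,1]$ of the sensed
bandwidth is usable. Its distribution is fixed but arbitrary, and may have
atoms. Let $\mu=\E[\alpha]$.
\end{itemize}
We write $t^+=\max\{t,0\}$.

\subsection{A Stackelberg Game}
In Stage I, the operator senses a bandwidth $B_s=Gs\ge0$. In Stage II, it
observes $\alpha$ and leases $B_l=Gb\ge0$. In Stage III, it announces a
price $\pi\ge0$. In Stage IV, user $i$ demands the bandwidth $w$ that
maximizes its payoff $r_i(w)-\pi w$.

The operator earns $\pi$ times the smaller of the total demand and the total
supply $\alpha B_s+B_l$, and pays $C_sB_s+C_lB_l$. A zero price earns zero
revenue. The operator maximizes its expected profit, and an
\emph{equilibrium} is a subgame perfect equilibrium. From now on, the
operator's bandwidths and profits are measured in units of $G$ unless $G$ is
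shown.

\section{Backward Induction by Marginal Revenue}\label{sec:induction}

\subsection{Users' Demands in Stage IV}
We have $r_i'(w)=p(w/g_i)$, where
\[
p(x)=\ln\Big(\eps+\frac1x\Big)-\frac1{1+\eps x},\quad
p'(x)=\frac{-1}{x(1+\eps x)^2}.
\]
The function $p$ decreases strictly from $+\infty$ to a limit that is at
most $0$. Hence each $\pi>0$ equals $p(d)$ for a unique $d=d(\pi)>0$, and
user $i$ demands $g_id$. With this bandwidth it obtains
\begin{equation}\label{eq:user}
\text{SNR}=\frac1d,\qquad \text{payoff}=\frac{g_i\,d}{1+\eps d}.
\end{equation}
The total demand is $Gd(\pi)$, so the operator's profit in units of $G$ is
\begin{equation}\label{eq:profit}
\pi\min\{d(\pi),\,\alpha s+b\}-C_lb-C_ss.
\end{equation}

Selling an amount $x$ at the price $p(x)$ earns $xp(x)$. The \emph{marginal
revenue} is
\begin{equation}\label{eq:m}
m(x)=(xp(x))'=p(x)-\frac1{(1+\eps x)^2}.
\end{equation}
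Since $xp(x)\to0$ as $x\to0$, we have $xp(x)=\int_0^x m(t)\,dt$.

\begin{lemma}\label{lem:m}
There is an $x_0>0$ such that $m$ decreases strictly from $+\infty$ to $0$
on $(0,x_0]$ and is negative on $(x_0,\infty)$.
\end{lemma}

\begin{IEEEproof}
For $\eps=0$, we have $m(x)=-\ln x-2$. For $\eps=1$, we have
$m'(x)=(x-1)/(x(1+x)^3)$. So $m$ decreases strictly from $+\infty$ on
$(0,1]$. On $[1,\infty)$ it increases strictly to its limit $0$, and is
therefore negative.
\end{IEEEproof}

\subsection{Optimal Pricing and Leasing in Stages III and II}
Let $x_l\in(0,x_0)$ be the unique solution of $m(x_l)=C_l$. For $y\ge0$,
define
\[
q(y)=\min\{\max\{y,x_l\},x_0\},\qquad \lambda(y)=m(q(y)).
\]
Thus $q$ clips $y$ to $[x_l,x_0]$. By Lemma~\ref{lem:m}, $\lambda$ is $m$
clipped to $[0,C_l]$. It is continuous and non-increasing, equals $C_l$ on
$[0,x_l]$, and vanishes on $[x_0,\infty)$.

\begin{theorem}\label{thm:lease}
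(a) In Stage III, given a total supply $z>0$, the unique optimal price is
$p(\min\{z,x_0\})$.

(b) In Stage II, given the sensing result $y=\alpha s$, the unique optimal
lease and subsequent price are
\[
b^*=(x_l-y)^+,\qquad \pi^*=p(q(y)).
\]
The users demand $q(y)$ and are served in full. The profit before the
sensing cost is
\begin{equation}\label{eq:V}
V(y)=V_0+\int_0^y\lambda(t)\,dt,\qquad V_0=\frac{x_l}{(1+\eps x_l)^2}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
The prices in the statement earn a positive profit before sunk costs, so we
may assume $\pi>0$. If an amount $x>0$ is sold, then $x\le d(\pi)$, that is,
$\pi\le p(x)$. Hence the revenue is at most $\int_0^x m$, with equality
exactly when $\pi=p(x)$.

(a) By Lemma~\ref{lem:m}, this bound has its unique maximum over $x\le z$ at
$x=\min\{z,x_0\}$. The stated price sells that amount.

(b) Selling $x$ also requires $b\ge(x-y)^+$. Therefore
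\begin{equation}\label{eq:key}
\pi x-C_lb\le\int_0^x\big(m(t)-C_l\mathbf 1\{t>y\}\big)\,dt.
\end{equation}
If $0<t<q(y)$, then $t<x_0$ and either $t<y$ or $t<x_l$, so the integrand is
positive. If $t>q(y)$, then either $t>x_0$ or $t>\max\{y,x_l\}$, so the
integrand is negative. The right side thus has its unique maximum at
$x=q(y)$. There, equality in \eqref{eq:key} holds exactly when $\pi=p(q(y))$
and $b=(q(y)-y)^+=(x_l-y)^+$, and these choices do sell $q(y)$.

The maximum is the integral of the positive part of the integrand. Since
$m^+=(m-C_l)^+ +\lambda$, it equals
\[
\int_0^y m^+ +\int_y^\infty(m-C_l)^+
=\int_0^\infty(m-C_l)^+ +\int_0^y\lambda.
\]
The first term on the right is $x_l(p(x_l)-C_l)$, which is $V_0$ by
\eqref{eq:m}.
\end{IEEEproof}

With zero supply every price is optimal. That subgame is never reached,
because $y+b^*\ge x_l$.

\subsection{Optimal Sensing in Stage I}
Substitute $t=\alpha u$ in \eqref{eq:V} and take expectations. By Tonelli's
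theorem, the expected profit from sensing $s$ is
\begin{equation}\label{eq:Pi}
\Pi(s)=V_0+\int_0^s\big(H(u)-C_s\big)\,du,
\end{equation}
where $H(u)=\E[\alpha\lambda(\alpha u)]$. The function $H$ is non-increasing,
and $H(0)=\mu C_l$. By bounded convergence, it is continuous and tends to
$0$ as $u\to\infty$. So $\Pi$ increases strictly while $H>C_s$, is constant
while $H=C_s$, and decreases strictly once $H<C_s$. This proves the
following.

\begin{theorem}\label{thm:sense}
The set $S$ of optimal sensing amounts is a nonempty compact interval,
possibly a single point:
\[
S=\begin{cases}
\{0\}, & \text{if } C_s>\mu C_l;\\
\{s\ge0: H(s)=C_s\}, & \text{if } C_s\le\mu C_l.
\end{cases}
\]
In particular, $0\in S$ if and only if $C_s\ge\mu C_l$.
\end{theorem}

The appendix shows that $S$ is a single point if $C_s\ne\mu C_l$ and the
support of $\alpha$ is an interval. It also shows that, for every
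distribution, all points of $S$ lead almost surely to the same price and the
same allocation to the users.

\section{Equilibrium Summary and Closed Forms}\label{sec:summary}

\begin{table*}[t]
\centering
\caption{Equilibrium After the Sensing Result $y=\alpha s$ (Bandwidths and
Profits in Units of $G$)}
\label{tab:eq}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
 & $y\le x_l$ & $x_l<y\le x_0$ & $y>x_0$\\ \hline\hline
Leasing amount $b^*$ & $x_l-y$ & $0$ & $0$\\ \hline
Amount sold $q$ & $x_l$ & $y$ & $x_0$\\ \hline
Price $\pi^*$ & $C_l+(1+\eps x_l)^{-2}$ & $p(y)$ & $(1+\eps x_0)^{-2}$\\
\hline\hline
Price, high SNR & $1+C_l$ & $\ln(1/y)-1$ & $1$\\ \hline
Profit $V(y)$, high SNR & $e^{-(2+C_l)}+C_ly$ & $y\ln(1/y)-y$ & $e^{-2}$\\
\hline
User $i$'s SNR, high SNR & $e^{2+C_l}$ & $1/y$ & $e^{2}$\\ \hline
User $i$'s payoff, high SNR & $g_ie^{-(2+C_l)}$ & $g_iy$ & $g_ie^{-2}$\\
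\hline
\end{tabular}
\end{table*}

By Theorems~\ref{thm:lease} and~\ref{thm:sense}, an equilibrium exists. Each
equilibrium senses some $s\in S$ and continues as in Table~\ref{tab:eq}. We
now state the five properties of \cite{DHS}, in their original order and
with explicit thresholds. If $S$ has several points, comparisons between
user populations are made at the same $s\in S$.

\begin{observation}\label{ob1}
The amounts $B_s^*=Gs$ and $B_l^*=G(x_l-\alpha s)^+$ are linear in $G$.
\end{observation}

\begin{observation}\label{ob2}
The price $\pi^*=p(q(\alpha s))$ does not depend on $G$.
\end{observation}

\begin{observation}\label{ob3}
The price is non-increasing in $\alpha$, and it is constant while
$\alpha B_s^*\le Gx_l$.
\end{observation}

\begin{observation}\label{ob4}
The operator senses if $C_s<\mu C_l$ and does not sense if $C_s>\mu C_l$. At
equality, not sensing is optimal. It leases if and only if
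$\alpha B_s^*<Gx_l$.
\end{observation}

\begin{observation}\label{ob5}
With $q=q(\alpha s)$, every user has SNR $1/q$, whatever its $g_i$, and user
$i$ has the payoff $g_iq/(1+\eps q)$, which is linear in $g_i$.
\end{observation}

\subsection{Robustness of the Observations}
The next statement contains Theorem 4 of \cite{DHS}.

\begin{theorem}\label{thm:main}
Observations \ref{ob1}--\ref{ob5} hold for the Shannon rate and its high SNR
approximation, for all $C_s,C_l>0$, and for every distribution of $\alpha$
on $[0,1]$.
\end{theorem}

\begin{IEEEproof}
None of $p$, $x_l$, $q$, and $S$ involves the users' characteristics.
Together with Theorem~\ref{thm:lease}(b) and \eqref{eq:user}, this gives
Observations \ref{ob1}, \ref{ob2}, and \ref{ob5}. Observation~\ref{ob3}
holds because $p$ is decreasing, while $q$ is non-decreasing and is constant
on $[0,x_l]$. Observation~\ref{ob4} restates Theorem~\ref{thm:sense} and the
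formula for $b^*$.
\end{IEEEproof}

For the Shannon rate, $x_0\approx0.462$ and $p(x_0)\approx0.468$. The last
sentence of \cite[Appendix C]{DHS} gives $0.468$ as the constant price below
the leasing threshold. Table~\ref{tab:eq} shows that this price is in fact
$C_l+(1+x_l)^{-2}$, and that $0.468$ applies to supplies above $x_0$. The
slip does not affect the five observations.

\subsection{Closed Forms for High SNR and Uniform Yield}
For $\eps=0$, we have $p(x)=\ln(1/x)-1$, $x_0=e^{-2}$, and
$x_l=e^{-(2+C_l)}$. By Theorem~\ref{thm:lease}(a), a supply $z<e^{-2}$ is
sold in full at the price $\ln(1/z)-1$. A larger supply has price $1$ and
revenue $e^{-2}$. Theorem~\ref{thm:lease}(b) gives the lower half of
Table~\ref{tab:eq}. These are Theorems 1 and 2 of \cite{DHS}.

Suppose also that $\alpha$ is uniform on $[0,1]$. The derivative
$\lambda'(t)$ is $-1/t$ on $(x_l,x_0)$ and is $0$ outside $[x_l,x_0]$. For
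$s>0$, integration by parts gives
\[
H(s)=\frac1{s^2}\int_0^s t\lambda(t)\,dt
=\frac{\lambda(s)}2+\frac{q(s)^2-x_l^2}{4s^2}.
\]
Thus $H=C_l/2$ on $[0,x_l]$. Beyond $x_l$ it decreases strictly, and
$H(x_0)=(1-e^{-2C_l})/4$. Theorem~\ref{thm:sense} now yields both cost
regimes of \cite{DHS}.

\begin{itemize}
\item \emph{High sensing cost}, $C_s\ge C_l/2$: It is optimal not to sense,
and the profit is $V_0=e^{-(2+C_l)}$. At $C_s=C_l/2$, the full optimal set
is $[0,x_l]$.

\item \emph{Low sensing cost}, $(1-e^{-2C_l})/4\le C_s\le C_l/2$: The
equation
\begin{equation}\label{eq:low}
\frac12\ln\frac1s-\frac34-\Big(\frac{x_l}{2s}\Big)^2=C_s
\end{equation}
has a unique solution in $[x_l,x_0]$. This solution is optimal, and it is
the only optimum if $C_s<C_l/2$. Integrating $H-C_s$ in \eqref{eq:Pi} gives
the expected profit
\begin{equation}\label{eq:lowprofit}
\Pi(s)=\frac s2\ln\frac1s-\frac s4+\frac{x_l^2}{4s}-C_ss.
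\end{equation}
Indeed, the right side has derivative $H(s)-C_s$, and at $s=x_l$ it equals
$V_0+x_l(C_l/2-C_s)$.
\end{itemize}

Equations \eqref{eq:low} and \eqref{eq:lowprofit} are equations (13) and
(14) of \cite{DHS}, so we have proved its Theorem 3. The range
$0<C_s<(1-e^{-2C_l})/4$, which is excluded there, needs no further argument.
In it, $H(s)=C_s$ gives $s=e^{-2}\sqrt{(1-e^{-2C_l})/(4C_s)}$.

\section{The Impact of Spectrum Sensing}\label{sec:impact}
The \emph{baseline} is an operator who cannot sense. It earns $V_0$ and sells
$x_l$. By \eqref{eq:V}, an operator who senses $s$ and sees the yield $a$
gains
\[
\Delta(a)=\int_0^{as}\lambda(t)\,dt-C_ss
\]
over the baseline.

\begin{theorem}\label{thm:impact}
Take either rate and any yield distribution. Suppose that $C_s<C_l$ and that
$s\in S$ is positive.

(a) The expected gain is nonnegative, and it is positive if $C_s<\mu C_l$.

(b) The gain $\Delta(a)$ is non-decreasing in $a$, and strictly increasing
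while $as\le x_0$. There is an $\alpha_{th}\in(0,1)$ such that $\Delta(a)>0$
exactly when $a>\alpha_{th}$.

(c) Every user's payoff is at least its baseline payoff, and is larger when
$\alpha s>x_l$.
\end{theorem}

\begin{IEEEproof}
Part (a) follows from Theorem~\ref{thm:sense}, since $\Pi(0)=V_0$. Part (c)
holds because $q(\alpha s)\ge x_l$, strictly when $\alpha s>x_l$, and the
payoff in \eqref{eq:user} is strictly increasing in $d$.

The monotonicity in (b) holds because $\lambda\ge0$, with $\lambda>0$ on
$[0,x_0)$. As $\Delta$ is continuous and $\Delta(0)<0$, it remains to show
that $\Delta(1)>0$. If $C_s<\mu C_l$, then
$\Delta(1)\ge\E[\Delta(\alpha)]>0$. Otherwise $C_s=\mu C_l$, and
$H(s)=\mu C_l$ forces $\alpha s\le x_l$ almost surely. Hence $\mu s\le x_l$
and $\Delta(\mu)=0$. Since $\mu=C_s/C_l<1$ and $\Delta$ increases strictly
just to the right of $\mu$, we again have $\Delta(1)>0$.
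\end{IEEEproof}

In the low sensing cost regime above, $s\le x_0$, so $\Delta$ is strictly
increasing on all of $[0,1]$. Theorem~\ref{thm:impact} therefore contains
Observation 6 and Theorems 5 and 6 of \cite{DHS}. At the boundary
$C_s=C_l/2$, the expected gain is zero.

\section{Conclusions and Future Work}\label{sec:conclusion}
The equilibrium of the sensing and leasing game follows from the sign
pattern of one function. A sensed unit of bandwidth is worth its marginal
revenue, clipped below at zero because it can be left unsold, and clipped
above at the leasing cost because it can be replaced. Inequality
\eqref{eq:key} makes this precise, and its expectation determines how much
to sense.

The proof relies on linear costs and on a single risk-neutral operator who
leases after seeing the yield. We have not treated competing operators, or
leases that must be signed before sensing. In those settings the leasing
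and pricing stages do not reduce to \eqref{eq:key}, and further ideas are
needed.

\appendices
\section{Ties in the Sensing Decision}
Let $s_1<s_2$ both belong to $S$. Then $H(s_1)=H(s_2)=C_s$, so the
nonnegative variable $\alpha(\lambda(\alpha s_1)-\lambda(\alpha s_2))$ has
mean zero. Hence $\lambda(\alpha s_1)=\lambda(\alpha s_2)$ almost surely,
the event $\alpha=0$ being trivial. Since $m$ is injective on $[x_l,x_0]$,
we obtain $q(\alpha s_1)=q(\alpha s_2)$ almost surely. The two decisions
thus give the same price and the same allocation.

Suppose in addition that $C_s\ne\mu C_l$ and that the support of $\alpha$ is
an interval. Then $C_s<\mu C_l$ and $s_1>0$. For $a$ in the nonempty open
interval $J=(x_l/s_2,\,x_0/s_1)$, we have $q(as_1)<q(as_2)$. So $J$ has
probability zero, and the support lies entirely on one side of $J$. If it
lies to the left, then $H(s_2)=\mu C_l$. If it lies to the right, then
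$H(s_1)=0$. Both contradict $0<C_s<\mu C_l$, so $S$ is a single point.

The condition on the support cannot simply be dropped. Let $\alpha$ take the
values $1$ and $a\in(0,x_l/x_0)$ with equal probabilities, and let
$C_s=aC_l/2$. Then $C_s<\mu C_l$, yet every $s\in[x_0,x_l/a]$ is optimal.

\end{document}
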